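# On the Effect of Surplus Embedding Dimensions on Two-Sample Network Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral embeddings are a standard input to hypothesis tests for networks, and the usual advice is to choose the embedding dimension too large rather than too small. We show that this advice can fail badly for two-sample testing. We study dense binary random dot product graphs, with edge probabilities bounded away from zero and one, embedded with a fixed number $k\ge1$ of surplus dimensions.

Under a regularity condition, which holds for all such blockmodels and whenever the edge probabilities lie in $[0.15,0.85]$, the bootstrapped Procrustes test rejects a true null hypothesis with probability tending to one, even for $k=1$. Under the same condition, the optimally aligned Gaussian kernel statistic is asymptotically unaffected when the two networks have asymptotically equal sizes, and we compute its distortion when their sizes are proportional but unequal. Without the condition, we show that in the unequal case the size of the kernel test tends to one once $k$ exceeds a constant, and that a tuning-free shrinkage restores its level. The kernel results assume that the latent distribution is not a point mass.

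Our main technical result holds for bounded independent noise with an arbitrary variance profile of non-vanishing average. The leading non-signal eigenvectors may then localize, but their inner product with any fixed vector with bounded entries is at most $n^{1/6+o(1)}$.

## 1 Introduction

Many scientific questions about networks are comparisons, such as whether two connectomes have the same structure. Under the random dot product graph (RDPG; Athreya et al., 2018), these become questions about latent vertex positions, which can be estimated by the adjacency spectral embedding (ASE; Sussman et al., 2012). Two tests of this kind are widely used. For networks on the same vertices, Tang et al. (2017a) compare the embeddings in Procrustes distance and calibrate by a parametric bootstrap. For networks on different vertices, Tang et al. (2017b) apply the kernel test of Gretton et al. (2012) to the embedded points; see also Agterberg et al. (2020).

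The theory of both tests assumes that the embedding dimension is correct. In practice it is often chosen generously, and several results support doing so. Fishkind et al. (2013) showed that spectral clustering remains consistent. Taing and Levin (2026) showed that, for weighted networks with constant noise variance, the ASE remains uniformly consistent at rate $n^{-1/4}$ up to logarithmic factors. Related robustness results for factor models are due to Moon and Weidner (2015) and Liao et al. (2026). Taing and Levin left open both the case of binary networks and the effect on hypothesis testing.

In the present work, we determine this effect for the two tests above, in dense binary networks with a fixed number of surplus dimensions.

The Procrustes test fails under a regularity condition on the latent distribution (Theorem 3.3). Its bootstrap treats a fitted noise direction as signal, and that direction is always strong enough to be detected again. The bootstrap networks therefore agree with each other far better than the observed ones do. El Karoui and Purdom (2019) describe other failures of the bootstrap for spectral statistics.

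For the kernel test, coordinates of size $n^{-1/4}$ bias smooth averages by $n^{-1/2}$, which is exactly the order of the sampling error. Under the same condition, the two biases cancel if the networks have asymptotically equal sizes. If the sizes are proportional but unequal, they never cancel, with or without the condition (Theorem 3.4). Alyakin et al. (2024) noticed that unequal sizes distort this test in finite samples at the correct dimension. With surplus dimensions, the distortion persists in the limit.

Both results require information about non-signal eigenvectors when the noise variances differ from entry to entry. The anisotropic local law of Ajanki et al. (2017) assumes that the solution of a certain vector equation is bounded. Boundedness can fail (Ajanki et al., 2019), and in a related model its failure goes together with localization at the spectral edge (Lee and Schnelli, 2016). Theorem 3.1 needs no boundedness or irreducibility assumption, and no stability theory for that equation.

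### 1.1 Notation

Eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ are in non-increasing order. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, nuclear and maximum row norms, and $\mathbb O_d$ for the orthogonal group. The $i$-th row of $M$, viewed as a column vector, is $M_i$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. Limits of random quantities are in probability unless stated otherwise.

An event holds *with very high probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $Z\prec Z'$ if, for every $\epsilon>0$, $|Z|\le n^\epsilon Z'$ with very high probability.

## 2 Setup and Modeling

**Definition 1 (Random dot product graph).** Let $X_1,\dots,X_n$ be drawn independently from a distribution $F$ on $\mathbb R^r$. Collect them in the rows of $X$ and put $P=XX^\top$. Given $X$, the adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$ independently for $i<j$. We write $E=A-P$.

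**Definition 2 (Adjacency spectral embedding).** Let $\hat u_j$ be orthonormal eigenvectors for the eigenvalues $\lambda_j(A)$. The $d$-dimensional ASE $\hat X$ has columns $|\lambda_j(A)|^{1/2}\hat u_j$ for $j\le d$. We call the columns of $V=[\hat u_{r+1},\dots,\hat u_d]$ the *surplus eigenvectors*.

As in Taing and Levin (2026), the embedding uses the algebraically largest eigenvalues. We make the following assumptions.

- **(A1)** The support $\mathcal X$ of $F$ is compact and spans $\mathbb R^r$, and $0<x^\top y<1$ for all $x,y\in\mathcal X$.
- **(A2)** $F$ and $d$ do not depend on $n$, and $k:=d-r\ge1$.

### 2.1 Two-Sample Tests

Let $A'$ be a second network, with latent positions $Y$ and embedding $\hat Y$. Fix a level $\alpha\in(0,1)$.

**The Procrustes test.** Under the null hypothesis, $A$ and $A'$ are conditionally independent given the same $X$. The statistic is
$$D_d=\min_{W\in\mathbb O_d}\|\hat XW-\hat Y\|_F^2 .$$
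A bootstrap replicate $D_d^*$ is this statistic computed from two independent networks with edge probabilities $\hat X_i^\top\hat X_j$, clipped to $[0,1]$. The $p$-value is the conditional probability that $D_d^*\ge D_d$. The calculation is repeated with $\hat Y$, and the larger $p$-value is reported.

**The kernel test.** Under the null hypothesis, $A$ and $A'$ are independent RDPGs with the same $F$, on $n$ and $n'$ vertices. We assume $n/(n+n')\to\pi\in(0,1)$ and put
$$\ell=\sqrt{nn'/(n+n')},\qquad \Delta=\sqrt{1-\pi}-\sqrt\pi .$$
Let $\varphi$ be the feature map of the kernel $\exp(-\|x-y\|^2/2h^2)$, with $h>0$ fixed. Write $\bar\varphi(M)$ for the average of $\varphi$ over the rows of $M$. The statistic is
$$T_d=\min_{W\in\mathbb O_d}\ell^2\|\bar\varphi(\hat XW)-\bar\varphi(\hat Y)\|^2 .$$
This is a variant of the statistic of Tang et al. (2017b) in which minimization resolves the orthogonal non-identifiability. The critical value is obtained by permuting the pooled, aligned rows, without realigning.

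Let $\mathbb G$ be a centered Gaussian element with the covariance of $\varphi(X_1)$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|^2$.

### 2.2 The Edge of the Noise Spectrum

Let $s(x,y)=x^\top y(1-x^\top y)$, with extreme values $s_{\min},s_{\max}>0$ on $\mathcal X^2$. For a measure $\mu$, put $\mathcal S\mu(x)=\int s(x,y)\,\mu(dy)$. For a function $f$, put $\mathcal Sf=\mathcal S(fF)$. By Ajanki et al. (2019, Theorem 2.1), there are unique probability measures $\nu_x$ on $[-1,1]$ whose transforms $g_z(x)=\int(z-t)^{-1}\nu_x(dt)$ solve
$$1/g_z=z-\mathcal Sg_z\qquad(\operatorname{Im}z>0).\tag{1}$$

Let $\lambda_*$ be the right endpoint of the support of $\nu=\int\nu_x\,F(dx)$. By (1), $\nu_x$ is weakly continuous in $x$. Hence each $\nu_x$ is supported in $\operatorname{supp}\nu$, and (1) extends to real $z>\lambda_*$. For such $z$, we have $0<g_z\le1/(z-\lambda_*)$ and $\int g_z\,dF\le z/s_{\min}$.

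By monotone convergence, $\gamma:=\lim_{z\downarrow\lambda_*}1/g_z$ satisfies
$$\gamma\ge0,\qquad 1/\gamma\in L^1(F),\qquad \gamma+\mathcal S(1/\gamma)=\lambda_* .\tag{2}$$
In particular, $\gamma$ is Lipschitz. Some of our results use a third assumption.

- **(A3)** (Regular edge) $\gamma>0$ everywhere on $\mathcal X$.

**Lemma 2.1.** *Under (A1), either of the following implies (A3):*

1. $\int\|x-y\|^{-2}F(dy)=\infty$ *for every* $x\in\mathcal X$;
2. $s_{\max}<2s_{\min}$.

*Under (A1) and (A3), there is a unique probability measure $\mu$ with $\mu=\gamma^{-2}(\mathcal S\mu)F$, and it satisfies $\int\gamma\,d\mu=\lambda_*/2$.*

A proof is given in Appendix D.

**Remark 1.** The first condition holds for every blockmodel. It also holds for degree-corrected blockmodels whose degree parameters have densities bounded below on their supporting intervals. The second holds for every $F$ with edge probabilities in $[0.15,0.85]$.

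## 3 Theoretical Results

Our first result concerns general signal-plus-noise matrices. A proof is given in Appendix C.

**Theorem 3.1.** *Let $A=P+E$, where:*

- *$P$ is deterministic and positive semidefinite of fixed rank $r$, with $\lambda_r(P)/\sqrt n\to\infty$, and its eigenvector matrix $U\in\mathbb R^{n\times r}$ satisfies $\|U\|_{2,\infty}\lesssim n^{-1/2}$;*
- *$E$ is symmetric with $|E_{ij}|\lesssim1$, its diagonal is deterministic, and its entries above the diagonal are independent and centered, with $\sum_{ij}\operatorname{Var}E_{ij}\gtrsim n^2$.*

*Then for every fixed $j>r$, uniformly over deterministic $a\in[-1,1]^n$,*
$$|a^\top\hat u_j|\prec n^{1/6}.$$

The trivial bound is $n^{1/2}$, and the kernel test requires $o(n^{1/4})$. Entrywise delocalization is not available in this generality, since a single row of sufficiently large variance produces an eigenvector with an entry of constant order.

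The next result describes where the surplus eigenvectors place their mass. A proof is given in Appendix D.

**Theorem 3.2.** *Under (A1) and (A2), $\lambda_j(A)/\sqrt n\to\lambda_*$ for every fixed $j>r$, and*
$$\sum_i\gamma(X_i)\|V_i\|^2\to\frac{k\lambda_*}2,\qquad \sum_{i:\ \|V_i\|>n^{-1/3}}\gamma(X_i)\|V_i\|^2\to0.\tag{3}$$
*If (A3) also holds, then for every continuous $f$,*
$$\sum_if(X_i)V_iV_i^\top\to\Big(\int f\,d\mu\Big)I_k.\tag{4}$$

### 3.1 The Procrustes Test

Under (A3), let $m(z)=\int g_z\,d\mu$ for $z>\lambda_*$. This function decreases to zero, and $m(\lambda_*+)\ge2/\lambda_*$ by Jensen's inequality and Lemma 2.1. We may therefore define $\zeta>\lambda_*$ and $\omega>0$ by
$$m(\zeta)=1/\lambda_*,\qquad \omega=|m'(\zeta)|^{-1}\int g_\zeta^2\,d\mu .$$

**Theorem 3.3.** *Assume (A1)–(A3) and the null hypothesis. Then*
$$\frac{D_d}{\sqrt n}\to2k\lambda_*,\qquad \frac{D_d^*}{\sqrt n}\to2k\zeta(1-\omega),\qquad\text{and}\qquad\zeta(1-\omega)<\lambda_* .$$
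*Consequently, for every $k\ge1$ and every level $\alpha$, the bootstrapped Procrustes test rejects with probability tending to one.*

### 3.2 The Kernel Test

Let $\tilde T_d$ be the kernel statistic computed from *shrunken* embeddings, whose columns are
$$\big(\lambda_j(A)^2-\lambda_{d+1}(A)^2\big)_+^{1/4}\,\hat u_j,\qquad j\le d.$$
These do not require knowledge of $r$.

**Theorem 3.4.** *Assume (A1), (A2) and the null hypothesis, and suppose that $F$ is not a point mass. The permutation critical values for $T_r$, $T_d$ and $\tilde T_d$ all converge to $q_\alpha$. Moreover:*

**(a)** *If (A3) holds, then with $b=\frac{\lambda_*}{2h^2}\int\varphi\,d\mu\neq0$,*
$$T_d=\min_{W\in\mathbb O_r}\big\|\ell\big(\bar\varphi(XW)-\bar\varphi(Y)\big)-k\Delta b\big\|^2+2k\Delta^2\|b\|^2+o_P(1).$$
*If $\pi=1/2$, then $T_d-T_r\to0$ and the asymptotic size is at most $\alpha$. If $\pi\ne1/2$ and $r=1$, the asymptotic size exceeds $\alpha$ for every $k\ge1$.*

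**(b)** *If $\pi\ne1/2$, then with or without (A3), $T_d\ge ck-o_P(1)$, where $c>0$ depends only on $F$, $h$ and $\pi$. For $k>q_\alpha/c$, the test rejects with probability tending to one.*

**(c)** *For every $\pi$, with or without (A3), $\tilde T_d-T_r\to0$. The shrunken test has asymptotic size at most $\alpha$.*

Theorems 3.3 and 3.4 are proved in Appendix A.

## 4 Examples

Suppose that $\mathcal S1\equiv\sigma^2$, as in a balanced planted partition model. Then each $\nu_x$ is the semicircle law of variance $\sigma^2$, and
$$\lambda_*=2\sigma,\quad\gamma\equiv\sigma,\quad\mu=F,\quad\zeta=5\sigma/2,\quad\omega=3/4.$$
Thus $D_d^*/D_d\to5/16$ for every $k$. The blockmodel simulated by Taing and Levin (2026) has edge probabilities $0.9$ and $0.1$, so $\sigma=0.3$ for any block proportions. In that model $D_d\approx1.2\,k\sqrt n$, while its bootstrap replicates concentrate near $0.375\,k\sqrt n$.

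For a blockmodel with $r\ge2$ blocks and $\mathcal S1\equiv\sigma^2$, we have $\|b\|^2\ge\sigma^2/(rh^4)$. Also $q_\alpha\le1/\alpha$ by Markov's inequality. The size of the kernel test therefore tends to one whenever
$$k>\frac{rh^4}{2\alpha\Delta^2\sigma^2}.$$
For unequal sizes and a small enough bandwidth, one surplus dimension suffices.

## 5 Discussion

Consistency of an over-specified embedding does not make tests built on it valid. In the dense regime, $r$ can be estimated consistently by thresholding eigenvalues. Our results show that for testing, this step cannot in general be replaced by an upper bound on $r$.

We have not treated sparse networks, growing $k$, or embeddings that order eigenvalues by magnitude. We do not know whether the Procrustes test always fails without (A3). We also do not expect the exponent $1/6$ in Theorem 3.1 to be optimal.

## Appendix A: Behavior of the Two Tests

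When we condition on the latent positions, we fix a sequence whose empirical distribution converges to $F$. The hypotheses of Theorem 3.1 then hold. We write $P=U\Lambda U^\top$, $Q=I-UU^\top$ and $H=E/\sqrt n$.

### A.1 Proof of Theorem 3.3

Condition on $X$. By (A3), $\gamma$ is bounded below, so (3) gives
$$\sum_{i:\ \|V_i\|>n^{-1/3}}\|V_i\|^2\to0,\qquad\text{and hence}\qquad\|V\|_{2,\infty}\to0.\tag{5}$$

**Step 1: reduction to the surplus eigenvectors.** Consider two symmetric matrices within $O(\sqrt n)$ of $P$. Suppose that their surplus eigenvalues are all $(t+o(1))\sqrt n$ for some $t>0$, with eigenvector matrices $V$ and $V'$. We claim that their Procrustes statistic is
$$\sqrt n\,\big\{2t\,(k-\|V^\top V'\|_*)+o(1)\big\}.\tag{6}$$
For the upper bound, take $W$ block diagonal. The signal columns then contribute $O(1)$ by Lemma B.1. For the lower bound, multiply both embeddings on the left by $Q$. By the same lemma, this gives $t^{1/2}n^{1/4}[0,V]$ and $t^{1/2}n^{1/4}[0,V']$, up to $o(n^{1/4})$. The claim follows since $\min_W\|[0,V]W-[0,V']\|_F^2=2k-2\|V^\top V'\|_*$.

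**Step 2: the observed statistic.** By (5), each surplus eigenvector of $A'$ is within $o_P(1)$ of a vector with entries at most $n^{-1/3}$. Conditioning on $A'$ and applying Theorem 3.1 gives $V^\top V'\to0$. Hence $D_d/\sqrt n\to2k\lambda_*$.

**Step 3: the bootstrap networks.** Write $\hat X\hat X^\top=\hat P+N$, where $\hat P$ comes from the first $r$ columns. Lemma B.1 gives $\max_{ij}|\hat P_{ij}-P_{ij}|\to0$ and $\|Q\hat PQ\|=O_P(1)$. Theorem 3.2 gives $\|N/\sqrt n-\lambda_*VV^\top\|\to0$, and $|N_{ij}|\lesssim\sqrt n\|V_i\|\|V_j\|$.

Let $P^*$ be the clipped matrix, with zero diagonal. By (A1), with probability tending to one, clipping affects the entry $(i,j)$ only if $\|V_i\|$ or $\|V_j\|$ exceeds $n^{-1/3}$. It then changes that entry by at most $|N_{ij}|$. By (5), these changes have Frobenius norm $o_P(\sqrt n)$, and the removed diagonal has spectral norm $o_P(\sqrt n)$.

Generate a bootstrap network as $A^*_{ij}=\mathbf 1\{\xi_{ij}\le P_{ij}^*\}$, with independent uniform variables $\xi_{ij}$. Use the same variables to define $\tilde A_{ij}=\mathbf 1\{\xi_{ij}\le P_{ij}\}$. Then $\tilde H=(\tilde A-P)/\sqrt n$ is a copy of $H$ that is independent of $A$.

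Given $A$, the entries of $(A^*-P^*)-(\tilde A-P)$ above the diagonal are independent, centered and bounded. Their variances are at most $|P_{ij}^*-P_{ij}|$, so their row sums are at most
$$n\max_{ij}|\hat P_{ij}-P_{ij}|+Cn\|V\|_{2,\infty}=o_P(n).$$
A matrix with such entries and maximal row variance $v$ has expected norm $O(\sqrt v+\sqrt{\log n})$ (Bandeira and van Handel, 2016). We conclude that $\|A^*-P\|=O_P(\sqrt n)$ and
$$\big\|QA^*Q/\sqrt n-B\big\|\to0,\qquad\text{where }B:=Q(\tilde H+\lambda_*VV^\top)Q.\tag{7}$$

**Step 4: the spurious signal is detected.** We use the outlier calculation of Benaych-Georges and Nadakuditi (2011). By (18), $\lambda_1(\tilde H)\to\lambda_*<\zeta$. Put $\tilde G=(\zeta-\tilde H)^{-1}$ and $\tilde V=|m'(\zeta)|^{-1/2}\tilde GV$. Lemma D.1, applied conditionally on $A$, and (4) give
$$V^\top\tilde GV\to I_k/\lambda_*,\qquad\tilde V^\top\tilde V\to I_k.$$
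Lemma D.1 and Theorem 3.1 also give
$$n^{-1/2}X^\top\tilde GV=n^{-1/2}\sum_ig_\zeta(X_i)X_iV_i^\top+o_P(1)\to0,$$
so $Q\tilde V-\tilde V\to0$. Since
$$(\tilde H+\lambda_*VV^\top-\zeta)\tilde GV=V(\lambda_*V^\top\tilde GV-I_k),$$
it follows that $(B-\zeta)\tilde V\to0$.

Interlacing gives $\lambda_{k+1}(B)\le\lambda_*+o_P(1)$. Thus the top $k$ eigenvalues of $B$ tend to $\zeta$, and their eigenvectors agree with $\tilde V$ up to a rotation and an error $o_P(1)$. By (7) and Lemma B.1, the same holds for the surplus eigenpairs of $A^*/\sqrt n$.

Let $\tilde V'$ correspond to the second bootstrap network. Applying Lemma D.1 to the two independent resolvents in turn,
$$\tilde V^\top\tilde V'=|m'(\zeta)|^{-1}\sum_ig_\zeta(X_i)^2V_iV_i^\top+o_P(1)\to\omega I_k.$$
In particular $\omega\le1$, and (6) gives $D_d^*/\sqrt n\to2k\zeta(1-\omega)$.

**Step 5: comparing the limits.** Let $\omega_0=m(\zeta)^2/|m'(\zeta)|$. By Jensen's inequality, $0<\omega_0\le\omega$. Since $\tilde H\tilde G=\zeta\tilde G-I$,
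$$\tilde V^\top\tilde H\tilde V\to(\zeta-\lambda_*\omega_0)I_k.$$
The left side is at most $\lambda_*+o_P(1)$, so $\zeta\le\lambda_*(1+\omega_0)$. Therefore
$$\zeta(1-\omega)\le\lambda_*(1-\omega_0^2)<\lambda_*.$$
It follows that $\mathbb P(D_d^*\ge D_d)\to0$, so both $p$-values tend to zero. ∎

### A.2 Proof of Theorem 3.4

On $\mathbb R^r\times\mathbb R^k$, the feature map factors as $\varphi(x,y)=\varphi(x)\otimes\psi(y)$, where
$$\psi(y)=e^{-\|y\|^2/2h^2}\Big(\frac{y^{\otimes p}}{h^p\sqrt{p!}}\Big)_{p\ge0}.$$
We call the $p$-th of these orthogonal components *level $p$*. The group $\mathbb O_d$ acts on the feature space by isometries, continuously and uniformly so on compact sets. We use the standard fact that $\tau\mapsto\int\varphi\,d\tau$ is injective on finite signed measures.

**Step 1: expansion for one network.** Rotate the signal columns as in Lemma B.1, which does not change $T_d$. Write the rows of $\hat X$ as $(\hat x_i,y_i)$. Then $\sum\|\hat x_i-X_i\|^2=O_P(1)$ and $\sum\|y_i\|^2=(k\lambda_*+o_P(1))\sqrt n$. Three terms are negligible.

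First, as in Tang et al. (2017b), $n^{-1/2}\sum_i(\varphi(\hat x_i)-\varphi(X_i))\to0$. Indeed, by Taylor's theorem and (10), this sum equals
$$n^{-1/2}\sum_{ij}E_{ij}\,D\varphi(X_i)(X^\top X)^{-1}X_j+o_P(1),$$
and the main term has conditional second moment $O(1/n)$.

Second, by Cauchy–Schwarz,
$$n^{-1/2}\sum_i(\varphi(\hat x_i)-\varphi(X_i))\otimes(\psi(y_i)-\psi(0))=O_P(n^{-1/4}).$$

Third, for a surplus eigenvector $u$, the quantity $\|\sum_iu_i\varphi(X_i)\|^2$ is the average of $|\sum_iu_ie^{\mathrm iw^\top X_i}|^2$ over $w\sim N(0,h^{-2}I_r)$. By Theorem 3.1, its conditional expectation is $O(n^{1/3+\epsilon})$. Hence
$$n^{-1/2}\sum_i\varphi(X_i)\otimes D\psi(0)y_i=O_P(n^{-1/12+\epsilon}).$$

With $R(y)=\psi(y)-\psi(0)-D\psi(0)y$, we have shown that
$$\sqrt n\big(\bar\varphi(\hat X)-\bar\varphi([X,0])\big)=\beta_X+o_P(1),\qquad\beta_X:=n^{-1/2}\sum_i\varphi(X_i)\otimes R(y_i).\tag{8}$$
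The set $\{\varphi(x)\otimes R(y)/\|y\|^2:x\in\mathcal X,\ y\ne0\}$ is relatively compact, and so is its convex hull. Thus $\beta_X$ lies in a fixed compact set with probability tending to one. Define $\beta_Y$ in the same way.

**Step 2: the alignment.** Let $\mathcal K\subset\mathbb O_r$ be the group of orthogonal maps preserving $F$. By (8), uniformly in $W$, the square root of the objective defining $T_d$ is $o_P(1)$ plus
$$\big\|\ell\big(\bar\varphi([X,0]W)-\bar\varphi([Y,0])\big)+\sqrt{1-\pi}\,W\beta_X-\sqrt\pi\,\beta_Y\big\|.\tag{9}$$
This is $O_P(1)$ at $W=I$. By the law of large numbers, injectivity and compactness, any $W$ at which it is $O_P(1)$ lies within $o_P(1)$ of $\mathcal K\times\mathbb O_k$.

For such a $W$, let $W_{11}$ and $W_{12}$ be its upper blocks. Level 1 of $\bar\varphi([X,0]W)$ is
$$\frac1{nh}\sum_ie^{-\|W_{12}^\top X_i\|^2/2h^2}\varphi(W_{11}^\top X_i)\otimes W_{12}^\top X_i.$$
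The map $v\mapsto\int\varphi(x)\,x^\top v\,F(dx)$ is injective, so this has norm $\gtrsim\|W_{12}\|$. Hence $\|W_{12}\|=O_P(1/\ell)$, and $W_{11}$ is orthogonal up to $O_P(\ell^{-2})$.

Replacing $W$ by the nearest block diagonal orthogonal matrix therefore removes level 1 of $\ell\bar\varphi([X,0]W)$ and changes the other levels of the vector in (9) by $o_P(1)$.

**Step 3: the critical values.** By Steps 1 and 2, the empirical distribution of the pooled, aligned rows converges to the law of $(X_1,0)$. The empirical covariance of their features then converges in trace norm. The central limit theorem for sampling without replacement shows that the permuted statistic converges in law to $\|\mathbb G\|^2$, with tightness supplied by the trace norm convergence. This limit has a positive density on $(0,\infty)$, so the critical value tends to $q_\alpha$.

Steps 1–3 also apply with $k=0$. They give $T_r=\min_{W\in\mathbb O_r}\ell^2\|\bar\varphi(XW)-\bar\varphi(Y)\|^2+o_P(1)$. The value at $W=I$ converges in law to $\|\mathbb G\|^2$. Hence any statistic equal to $T_r+o_P(1)$ yields asymptotic size at most $\alpha$.

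**Step 4: part (a).** We have
$$R(y)=\Big(-\frac{\|y\|^2}{2h^2},\,0,\,\frac{yy^\top}{\sqrt2h^2},\,0,\dots\Big)+O\big(\min(\|y\|^2,\|y\|^3)\big).$$
By (5), the remainder contributes $o_P(1)$ to $\beta_X$. By (4), both $\beta_X$ and $\beta_Y$ converge to
$$\beta=(-kb,\,0,\,\sqrt2\,b\otimes I_k,\,0,\dots).$$
Since $\mu$ is unique, $\beta$ is invariant under $\mathcal K\times\mathbb O_k$. We may thus replace the last two terms of (9) by $\Delta\beta$. As $\beta$ has no level 1 component, Step 2 lets us restrict to block diagonal $W$. Adding the squared norms of levels 0 and 2 gives the stated expansion.

If $\pi=1/2$, then $\Delta=0$ and $T_d-T_r\to0$. If $r=1$, then $\mathcal K$ is trivial by (A1), and $T_d$ converges in law to $\|\mathbb G-k\Delta b\|^2+2k\Delta^2\|b\|^2$. By Anderson's inequality, the limiting size is at least $\mathbb P(\|\mathbb G\|^2>q_\alpha-2k\Delta^2\|b\|^2)$. This exceeds $\alpha$ when $\Delta\ne0$.

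**Step 5: part (b).** Let $\tau_X$ be the subprobability measure with mass $k^{-1}\|V_i\|^2e^{-\|y_i\|^2/2h^2}$ at $X_i$. By (3), $\int\gamma\,d\tau_X\to\lambda_*/2$. Contracting level 2 of $\beta_X$ with the unit tensor $I_k/\sqrt k$ gives
$$\frac{\lambda_*\sqrt k}{\sqrt2h^2}\int\varphi\,d\tau_X+o_P(1).$$
This contraction is invariant under $\mathbb O_k$, and $\gamma$ is invariant under $\mathcal K$. By Step 2, the first term of (9) has negligible level 2 at the minimizer. Therefore
$$T_d\ge\frac{k\lambda_*^2}{2h^4}\inf_{\tau,\tau'}\Big\|\int\varphi\,d\big(\sqrt{1-\pi}\,\tau-\sqrt\pi\,\tau'\big)\Big\|^2-o_P(1).$$
The infimum is over subprobability measures on $\mathcal X$ with $\int\gamma\,d\tau=\int\gamma\,d\tau'=\lambda_*/2$, and it is attained by compactness. If it were zero, then $\sqrt{1-\pi}\,\tau=\sqrt\pi\,\tau'$. Integrating $\gamma$ would give $\pi=1/2$.

**Step 6: part (c).** Shrinkage multiplies the signal columns by $1+O_P(1/n)$, so (10) still holds. By Theorem 3.2, it multiplies the surplus columns by $o_P(1)$. Steps 1–3 therefore apply, now with $\|\beta_X\|\lesssim n^{-1/2}\sum\|y_i\|^2\to0$ and likewise for $\beta_Y$. Step 2 gives $\tilde T_d-T_r\to0$. ∎

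## Appendix B: Basic Results from Spectral Methods

The following estimates are standard (see Athreya et al., 2018). We include a proof because we also apply them to the bootstrap networks.

**Lemma B.1.** *Suppose that the nonzero eigenvalues of $P=XX^\top$ are of order $n$, and that $A^\circ$ is symmetric with $\|A^\circ-P\|\lesssim\sqrt n$. Let $(\hat U,\hat\Lambda)$ be the top $r$ eigenpairs of $A^\circ$, and let $\hat Q=I-\hat U\hat U^\top$. Then $\|\hat Q-Q\|\lesssim n^{-1/2}$, and for some $W\in\mathbb O_r$,*
$$\|\hat QP\hat Q\|+\|\hat QA^\circ-QA^\circ Q\|+\|\hat U\hat\Lambda^{1/2}W-X\|_F\lesssim1.$$
*If $A^\circ=A$ is an RDPG satisfying (A1), then also*
$$\|\hat U\hat\Lambda^{1/2}W-X-EX(X^\top X)^{-1}\|_F=O_P(n^{-1/2}),\tag{10}$$
*and $\|\hat U\hat\Lambda^{1/2}W-X\|_{2,\infty}\to0$.*

*Proof.* Let $E^\circ=A^\circ-P$. The bound on $\hat Q-Q$ is the Davis–Kahan theorem. It implies $\hat QP\hat Q=(\hat Q-Q)P(\hat Q-Q)=O(1)$ and $\hat QE^\circ\hat Q-QE^\circ Q=O(1)$, which give the next two bounds.

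Let $O$ be the orthogonal polar factor of $U^\top\hat U$. Then $\|U^\top\hat U-O\|\lesssim1/n$ and $\|\hat U-UO\|\lesssim n^{-1/2}$. Computing $U^\top A^\circ\hat U$ in two ways gives
$$\|O\hat\Lambda-\Lambda O\|\lesssim e:=1+\|U^\top E^\circ U\|.$$
Comparing entries, $\|O\hat\Lambda^{\pm1/2}-\Lambda^{\pm1/2}O\|\lesssim e\,n^{-1\pm1/2}$. As $e\lesssim\sqrt n$, we obtain $\|\hat U\hat\Lambda^{1/2}-U\Lambda^{1/2}O\|\lesssim1$.

For the RDPG, $e=O_P(1)$. Substituting these bounds into $\hat U\hat\Lambda^{1/2}=(P+E)\hat U\hat\Lambda^{-1/2}$ gives (10). The last claim follows from (10) and Hoeffding's inequality. ∎

## Appendix C: Delocalization for Arbitrary Variance Profiles

We prove Theorem 3.1 for $r<j\le d$, with $d$ fixed. We first show that few eigenvalues lie near the edge. We then show that, on a mesoscopic scale, a bounded vector behaves as though its signs were random.

Put $H=E/\sqrt n$, $S_{ij}=\operatorname{Var}H_{ij}\lesssim1/n$ and $G(z)=(z-H)^{-1}$. With very high probability, $\|H\|\le C$ and $\operatorname{tr}H^2\ge cn$. Since $|\operatorname{tr}H|\lesssim\sqrt n$, the positive eigenvalues then sum to at least $cn$, and so $\lambda_d(H)\ge c$.

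Fix $\epsilon\in(0,1/10)$ and, with $c$ small and $C$ large, define
$$\eta=n^{-1/2+\epsilon},\qquad\mathcal D=\{x+\mathrm iy:\ c\le x\le C,\ \eta\le y\le C\}.$$
The quantities below are Lipschitz in $z$ with polynomial constants. Estimates that hold with very high probability at each $z$ therefore hold simultaneously on $\mathcal D$, and may be used at random points.

**Lemma C.1.** *Uniformly in $i$ and $z=x+\mathrm iy\in\mathcal D$,*
$$\frac1{G_{ii}}=z-\sum_jS_{ij}G_{jj}+\rho_i,\qquad|\rho_i|\prec\frac1{\sqrt n}+\frac{\|G\|_F}n+\frac1{ny}.\tag{11}$$
*With very high probability, $\sum_i|G_{ii}|^2\lesssim n$. Consequently $|1/G_{ii}|\lesssim1$ and $\|G\|_F^2\lesssim n/y$.*

*Proof.* Let $G^{(i)}$ be the resolvent with row and column $i$ removed, and let $\mathbf h$ be the removed column without its diagonal entry. The Schur complement formula reads $1/G_{ii}=z-H_{ii}-\mathbf h^\top G^{(i)}\mathbf h$.

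We have $G_{jl}-G^{(i)}_{jl}=G_{ji}G_{il}/G_{ii}$. By the Ward identity $\sum_j|G_{ij}|^2=|\operatorname{Im}G_{ii}|/y$, this difference has nuclear norm at most $1/y$. The Hanson–Wright inequality now gives (11). In particular, $|\rho_i|\prec n^{-\epsilon}$.

For the second claim, we adapt an argument that Ajanki et al. (2019) use for the deterministic equation. Let $v_i=-\operatorname{Im}G_{ii}>0$. The imaginary part of the Schur formula is
$$v_i/|G_{ii}|^2=y+y\|G^{(i)}\mathbf h\|^2.$$
The function $\mathbf h\mapsto\|G^{(i)}\mathbf h\|$ is convex and $1/y$-Lipschitz. By Talagrand's inequality, it differs from its conditional root mean square by an amount $\prec1/(y\sqrt n)$. Thus, with very high probability,
$$\frac{v_i}{|G_{ii}|^2}\ge y+\frac12(Sv)_i-\frac{n^\epsilon}{ny}\ge\frac12(Sv)_i.$$

The symmetric nonnegative matrix $K_{ij}=|G_{ii}|S_{ij}|G_{jj}|$ therefore maps the positive vector $(v_i/|G_{ii}|)_i$ to at most twice itself. Hence $\|K\|\le2$. By (11), $|z+\rho_i||G_{ii}|\le1+(K\mathbf 1)_i$. Since $|z|\ge c$, taking Euclidean norms gives $\sum_i|G_{ii}|^2\lesssim n$. The last two bounds follow from (11) and the Ward identity. ∎

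**Lemma C.2.** *Uniformly in $x\ge\lambda_d(H)$, we have $\eta^2\|G(x+\mathrm i\eta)\|_F^2\prec(n\eta)^{2/3}$.*

*Proof.* Let $x_0=\lambda_d(H)$, and let $H^\circ=\min(H,x_0)$ be obtained by lowering the top eigenvalues to $x_0$. Define
$$t_i=\big[(x_0+\eta-H^\circ)^{-1}\big]_{ii},\qquad w_i=\eta\big[(x_0+\eta-H^\circ)^{-2}\big]_{ii}\le t_i,\qquad\bar w=\frac1n\sum_iw_i.$$
For $x\ge x_0$, we have $\eta^2\|G(x+\mathrm i\eta)\|_F^2\le2n\eta\bar w$. It therefore suffices to prove $\bar w\prec(n\eta)^{-1/3}$. Note that $\bar w\ge1/(n\eta)$.

For $a=0,1,2$, put $z_a=x_0+(6+a)\eta+\mathrm i\eta$ and $f_i^a=[(z_a-H^\circ)^{-1}]_{ii}$. For $a<b$, put $\delta^{ab}=f^a-f^b$. For real $t\le x_0$, the argument of $z_a-t$ lies in $[0,1/6]$. The spectral theorem then gives
$$|f_i^a|\asymp t_i,\quad\arg f^a_i\in[-\tfrac16,0],\qquad|\delta_i^{ab}|\asymp w_i,\quad\arg\delta_i^{ab}\in[-\tfrac13,0].\tag{12}$$

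Let $e_i=\max_a|G_{ii}(z_a)-f_i^a|$. At most $d$ eigenvalues were changed, so $\sum_ie_i\lesssim1/\eta$. Lemma C.1 now yields $\sum_it_i^2\lesssim n$ and
$$\frac1{f_i^a}=z_a-(Sf^a)_i+\rho_i^a,\qquad|\rho_i^a|\prec\frac1{\sqrt n}+\sqrt{\frac{\bar w}{n\eta}}+\frac{e_i}{t_i}.$$
Subtracting consecutive equations gives, entrywise,
$$\frac{\delta^{01}}{f^0f^1}=\eta+S\delta^{01}+\rho^1-\rho^0,\qquad\frac{\delta^{12}}{f^1f^2}=\eta+S\delta^{12}+\rho^2-\rho^1.$$

Multiply the second equation by $\delta^{01}$ and the first by $\delta^{12}$, subtract, and average over $i$. The terms containing $S$ cancel because $S$ is symmetric. We obtain
$$\Big|\frac1n\sum_i\frac{\delta_i^{01}\delta_i^{12}\delta_i^{02}}{f_i^0f_i^1f_i^2}\Big|\prec\eta\bar w+\frac{\bar w^{3/2}}{\sqrt{n\eta}}+\frac1{n\eta}.\tag{13}$$

By (12), every summand has argument in $[-1,1/2]$ and modulus $\asymp(w_i/t_i)^3$. Hölder's inequality gives
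$$\bar w^3\le\Big(\frac1n\sum_i\frac{w_i^3}{t_i^3}\Big)\Big(\frac1n\sum_it_i^{3/2}\Big)^2,$$
so the left side of (13) is $\gtrsim\bar w^3$. Hence $\bar w\prec\eta^{1/2}+(n\eta)^{-1/3}$. The second term dominates because $\eta\le n^{-2/5}$. ∎

For $\theta\in[0,1/2]$, let $H^\theta$ be obtained by flipping the sign of each off-diagonal pair of entries independently with probability $\theta$. Lemma C.1 holds uniformly for these matrices. The law of $H^{1/2}$ is invariant under conjugation by diagonal sign matrices.

Write $\partial_{ij}$ for the derivative in the pair $H_{ij}=H_{ji}$. The following formula is an instance of the interpolation of Knowles and Yin (2017).

**Lemma C.3.** *For fixed $L$ and smooth $\Psi$, there are deterministic coefficients $c_{ijp}(\theta)=O(n^{-p/2})$ such that*
$$\frac{d}{d\theta}\mathbb E\Psi(H^\theta)=\sum_{i<j}\sum_{p=3}^{L-1}c_{ijp}(\theta)\,\mathbb E\,\partial_{ij}^p\Psi(H^\theta)+O\Big(n^{2-L/2}\max_{i<j}\|\partial_{ij}^L\Psi\|_\infty\Big).$$

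*Proof.* The derivative is the sum over $i<j$ of $\mathbb E[f(-H_{ij})-f(H_{ij})]$, where $f$ is $\Psi(H^\theta)$ as a function of that entry. Let $c_{ijp}$ be the Taylor coefficients in $t$ of
$$\big(\mathbb Ee^{-tH_{ij}}-\mathbb Ee^{tH_{ij}}\big)\big/\,\mathbb Ee^{tH_{ij}^\theta}.$$
They vanish for $p\le2$ and are $O(n^{-p/2})$. Comparing coefficients shows that $\mathbb E[f(-H_{ij})-f(H_{ij})]=\sum_pc_{ijp}\mathbb Ef^{(p)}(H^\theta_{ij})$ for every polynomial $f$. Apply this to the Taylor polynomial of $f$ of degree $L-1$ at zero. ∎

**Lemma C.4.** *For deterministic $a\in[-1,1]^n$, uniformly in $z\in\mathcal D$, we have $\|Ga\|^2\prec\|G\|_F^2$.*

*Proof.* Fix an integer $q$ and put $\Psi=(\|Ga\|^2/\|G\|_F^2)^q\le n^q$. It suffices to show that $\mathbb E\Psi(H)\lesssim1$.

At $\theta=1/2$, we may multiply the entries of $a$ by independent random signs. The Khintchine–Kahane inequality then gives $\mathbb E\Psi(H^{1/2})\lesssim1$.

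To transfer this bound, we describe the derivatives of $\Psi$. Each derivative replaces one resolvent $G$ by $G(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)G$, or does the same to $G^*$. Thus $\eta^p\,\partial_{ij}^p\|Ga\|^2/\|Ga\|^2$ is a bounded linear combination of products of $p$ matrix entries, with these properties:

- each of the indices $i$ and $j$ occurs $p$ times;
- one entry comes from a rank-one matrix $\xi\chi^*$, where $\xi$ and $\chi$ belong to $\{Ga/\|Ga\|,\ \eta G^*Ga/\|Ga\|\}$ and so have norm at most one;
- the other entries come from $\eta G$, $\eta G^*$ or $\eta^2G^*G$.

Since $\|G\|_F^2=\sum_l\|G\mathbf e_l\|^2$, its normalized derivatives are convex combinations of such expressions. By the chain rule, $\eta^p\partial_{ij}^p\Psi/\Psi$ is a combination of products of the same form, possibly with several rank-one factors. The coefficients do not depend on $i,j$, and their absolute sum is bounded.

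Every matrix $M$ appearing here has $\|M\|\le1$. Hence $|\partial_{ij}^p\Psi|\lesssim\eta^{-p}\Psi$ always holds. On the event of Lemma C.1, we also have $\sum_i|M_{ii}|^2\lesssim\kappa^2$, where $\kappa=\eta\sqrt n=n^\epsilon$.

We claim that on this event, for $p\ge3$, the absolute value of each product sums over $i,j$ to $O(\kappa^2)$. Single out one rank-one factor and put $\sigma_i=|\xi_i|+|\chi_i|$, so that $\|\sigma\|\le2$. Up to exchanging $i$ and $j$, there are three cases.

1. The factor is off-diagonal and some other factor is diagonal. There must then be both an $ii$ and a $jj$ factor, and $\sum_{ij}\sigma_i\sigma_j|M_{ii}||M'_{jj}|\lesssim\kappa^2$.
2. All factors are off-diagonal. Then $\sum_{ij}\sigma_i\sigma_j|M_{ij}||M'_{ij}|\lesssim1$ by Cauchy–Schwarz.
3. The factor is at position $ii$. There must then be a $jj$ factor and another factor containing $j$. The sum over $j$ of the product of these two is $O(\kappa^2)$, and $\sum_i\sigma_i^2\le4$.

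This proves the claim. It follows that $\sum_{i<j}n^{-p/2}|\partial_{ij}^p\Psi|\lesssim\kappa^{2-p}\Psi\le\Psi$ with very high probability.

Choose $L$ so large that $n^{2+q}\kappa^{-L}\le1$. Lemma C.3 gives $|\frac d{d\theta}\mathbb E\Psi(H^\theta)|\lesssim1+\mathbb E\Psi(H^\theta)$, and Grönwall's inequality completes the proof. ∎

**Proof of Theorem 3.1.** Let $u=\hat u_j$ and $x=\lambda_j(A)/\sqrt n$. By interlacing, $\lambda_d(H)\le x\le\lambda_1(H)$. With $\xi=\Lambda U^\top u/\sqrt n$, the eigenvalue equation reads $(x-H)u=U\xi$. Put $J=|x-H|+\eta$. Then
$$u=J^{-1}U\xi+J^{-1}\big(2(H-x)_++\eta\big)u.\tag{14}$$

Let $a$ be deterministic with bounded entries. Lemmas C.2 and C.4 give
$$\eta\|G(x'+\mathrm i\eta)a\|\prec(n\eta)^{1/3}\qquad\text{for all }x'\in[\lambda_d(H),\lambda_1(H)].$$
Taking $x'=x$ bounds $\eta\|J^{-1}a\|$. Taking $x'$ to be an eigenvalue of $H$ above $x$ bounds the inner product of $a$ with its eigenvector, and there are fewer than $d$ such eigenvalues. Hence (14) gives
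$$|a^\top u-a^\top J^{-1}U\xi|\prec(n\eta)^{1/3}.\tag{15}$$
Lemmas C.1 and C.4 also give
$$a^\top J^{-1}a\lesssim\int_\eta^C\|G(x+\mathrm iy)a\|^2\,dy\prec n.\tag{16}$$

Apply (15) to the columns of $\sqrt n\,U$. Since $U^\top u=\sqrt n\Lambda^{-1}\xi$, we get
$$\sqrt n\,\big\|(U^\top J^{-1}U-\sqrt n\Lambda^{-1})\xi\big\|\prec(n\eta)^{1/3}.$$
Here $U^\top J^{-1}U\succeq cI$ and $\sqrt n\Lambda^{-1}\to0$, so $\sqrt n\|\xi\|\prec(n\eta)^{1/3}$.

By (16) and Cauchy–Schwarz, $|a^\top J^{-1}U\xi|\prec\sqrt n\|\xi\|$. Thus (15) yields $|a^\top u|\prec(n\eta)^{1/3}=n^{1/6+\epsilon/3}$. As $\epsilon$ was arbitrary, the theorem follows. ∎

## Appendix D: The Profile of the Surplus Eigenvectors

We return to the RDPG and condition on the latent positions. The first lemma is a special case of known global laws (see Erdős et al., 2019). The tools above give a short proof.

**Lemma D.1.** *For bounded continuous $f$, uniformly over deterministic unit vectors $a$ and $b$,*
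$$\mathbb E\Big|a^\top f(H)b-\sum_ia_ib_i\int f\,d\nu_{X_i}\Big|\to0.$$

*Proof.* The functions $t\mapsto(z-t)^{-1}$ with $z=1+\mathrm iy$ and $y\in[2,3]$ span a dense subspace of the continuous functions on any compact interval. It suffices to treat these.

Put $\sigma_i=|(Ga)_i|+|(Gb)_i|$. Resampling $H_{ij}$ changes $a^\top Gb$ by $O(n^{-1/2}\sigma_i\sigma_j+n^{-1}(\sigma_i^2+\sigma_j^2))$. By the Efron–Stein inequality, its variance is $O(1/n)$.

Also $|\partial_{ij}^p\,a^\top Gb|\lesssim\sigma_i^2+\sigma_j^2$. By Lemma C.3 with $L=5$, replacing $H$ by $H^{1/2}$ changes the mean by $O(n^{-1/2})$. For $H^{1/2}$, the matrix $\mathbb EG$ is diagonal by sign invariance.

Finally, $\sum_jS_{ij}g_z(X_j)=\mathcal Sg_z(X_i)+o(1)$ uniformly in $i$. Subtract (1) from (11), and use $|G_{ii}|,|g_z|\le1/2$ and $\sum_jS_{ij}\le1/4$. This gives $\max_i|G_{ii}-g_z(X_i)|\to0$. ∎

**Lemma D.2.** *There is a sequence $\epsilon_n\to0$ such that, for all deterministic $f\in(0,\infty)^n$ and $t>0$,*
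$$\mathbb P\big\{\lambda_1\big(H-\operatorname{diag}(1/f+Sf)\big)>\epsilon_n+t\big\}\le Ce^{-cnt^2}.$$

*Proof.* We may discard the diagonal of $H$, which has norm $O(n^{-1/2})$. For deterministic symmetric $M$, Lehner's (1999) formula states that the top of the spectrum of the free model of $M+H$ is
$$\inf_{Z\succ0}\lambda_1\big(Z^{-1}+M+\mathbb E\,HZH\big).$$
Brailovskaya and van Handel (2024), building on Bandeira et al. (2023), compare $M+H$ with this model. For independent centered entries of size $O(n^{-1/2})$, their bound says that $\lambda_1(M+H)$ exceeds this value by at most $o(1)$ with probability $1-o(1)$, uniformly in $M$.

Take $M=-\operatorname{diag}(1/f+Sf)$ and $Z=\operatorname{diag}(f)$. The median of $\lambda_1(M+H)$ is then at most $\epsilon_n$. Talagrand's inequality gives the tail bound. ∎

**Proof of Theorem 3.2 and Lemma 2.1.** For a unit vector $v$, let $\mu_v$ be the measure with mass $v_i^2$ at $X_i$. By Lemma D.2, for every positive continuous $f$ on $\mathcal X$,
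$$v^\top Hv\le\int(1/f+\mathcal Sf)\,d\mu_v+o_P(1)\quad\text{uniformly in }v.\tag{17}$$

*Eigenvalues.* Taking $f=g_z$ gives $\lambda_1(H)\le z+o_P(1)$ for each $z>\lambda_*$. By Lemma D.1, the empirical spectral distribution of $H$ converges to $\nu$. Hence
$$\lambda_j(H)\to\lambda_*\quad\text{for every fixed }j.\tag{18}$$
Interlacing gives the claim about $\lambda_j(A)$. By Lemma B.1, $v^\top Pv=O_P(1)$ for unit vectors $v$ in the span of $V$. Thus $v^\top Hv\to\lambda_*$, uniformly over these vectors.

*Limiting profiles.* Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathcal X$ with $\int(1/f+\mathcal Sf)\,d\mu\ge\lambda_*$ for all positive continuous $f$. Apply (17) to a countable dense family of such $f$. By weak compactness, $\mathcal M$ is nonempty, and $\mu_v$ approaches $\mathcal M$ uniformly over unit $v$ in the span of $V$.

Let $\mu\in\mathcal M$, let $\chi$ be continuous and let $|t|$ be small. Take $1/f=\gamma(1+t\chi)+\epsilon$ and let $\epsilon\downarrow0$. By the symmetry of $s$,
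$$\int\gamma(1+t\chi)\,d\mu+\int\frac{\mathcal S\mu}{\gamma(1+t\chi)}\,dF\ge\lambda_*.$$
By (2), equality holds at $t=0$. The derivative at $t=0$ therefore vanishes for every $\chi$, which means that
$$\gamma\mu=\gamma^{-1}(\mathcal S\mu)F.\tag{19}$$
The two integrals at $t=0$ are thus equal, so $\int\gamma\,d\mu=\lambda_*/2$. This proves the first part of (3).

*Large rows.* Fix $z>\lambda_*$. For a set $I$ of at most $kn^{2/3}$ vertices, put $f_i=1/(z-\lambda_*)$ on $I$ and $f_i=g_z(X_i)$ elsewhere. Since $\mathcal Sg_z\le\lambda_*-\gamma$,
$$1/f_i+(Sf)_i\le z-\gamma(X_i)\mathbf 1\{i\in I\}+o(1),$$
uniformly in $i$ and $I$. There are $e^{o(n)}$ such sets, so Lemma D.2 applies to all of them at once. For each column $v$ of $V$, we obtain
$$\max_I\sum_{i\in I}\gamma(X_i)v_i^2\le z-\lambda_*+o_P(1).$$
At most $kn^{2/3}$ rows of $V$ have norm above $n^{-1/3}$. Letting $z\downarrow\lambda_*$ proves the second part of (3).

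*The regular case.* Under (A3), (19) is the equation in Lemma 2.1. Any nonzero nonnegative solution has a continuous, strictly positive density with respect to $F$. Given two such densities $w$ and $w'$, choose the largest $t$ with $w-tw'\ge0$. This difference is a nonnegative solution that vanishes somewhere, so it vanishes identically.

The probability solution $\mu$ is therefore unique, and $\mathcal M=\{\mu\}$. Thus $\mu_v\to\mu$ for all unit $v$ in the span of $V$, and (4) follows by polarization.

*Sufficient conditions for (A3).* Take any $\mu\in\mathcal M$. By (19), $\mu\ge s_{\min}\gamma^{-2}F$, and so
$$\int\gamma^{-2}\,dF\le1/s_{\min}.$$
If $\gamma(x)=0$, then $\gamma(y)\lesssim\|x-y\|$, and hence $\int\|x-y\|^{-2}F(dy)<\infty$. The first condition of Lemma 2.1 therefore implies (A3).

For the second condition, put $t=\int\gamma^{-1}dF$. By Cauchy–Schwarz, $1/t\ge s_{\min}t$. By (2), $\gamma\le\lambda_*-s_{\min}t$, which gives $\lambda_*\ge s_{\min}t+1/t\ge2s_{\min}t$. Using (2) again,
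$$\gamma\ge\lambda_*-s_{\max}t\ge(2s_{\min}-s_{\max})\,t>0.\qquad∎$$
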